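# Inactive bounds can make saddle points attract affine scaling conjugate gradient and Lanczos methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we show that affine scaling conjugate gradient methods with exact Hessians need not avoid saddle points. For the Coleman–Li scaling on any bounded box in dimension $n\ge5$, almost every interior point is a nondegenerate saddle point of some quadratic for which the nonmonotone line search algorithm converges to it from an open set of positive density. This holds for all forcing terms, including zero. It survives small perturbations of the objective, and it persists when the box is dilated. Under random initialization, the probability that the algorithm with zero forcing terms converges to a saddle point can be arbitrarily close to one for a polynomial objective. The trust region version also has attracting saddle points if its forcing terms are bounded below. In contrast, the local basin of an interior nondegenerate saddle point has density zero if the scaling is continuous there, or if the trust region version uses vanishing forcing terms.

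*Key words:* affine scaling, conjugate gradient method, Lanczos method, bound constraints, saddle point.

## 1. Introduction

In this paper we study the limits of affine scaling interior algorithms for the problem

$$\min f(x),\qquad x\in\Omega=\{x\mid l\le x\le u\},\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is twice continuously differentiable, $l<u$, and infinite bounds are allowed.

Coleman and Li [3] scale each variable by its distance to the bound towards which the negative gradient points. Jia and Zhu [6] use this scaling to precondition a conjugate gradient and Lanczos iteration, which they follow by nonmonotone backtracking. Under their assumptions the scaled gradient tends to zero. Their superlinear convergence theorem assumes, in addition, that the limit satisfies a second order sufficient condition. One would like to know that this is automatic for a typical problem and a typical starting point.

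The literature gives reasons to expect so. Lee et al. [8] proved that many first order methods avoid strict saddle points from almost every starting point. Muşat and Boumal [9] extended this to a modified Armijo rule. Dragomir et al. [5] showed that conjugate gradient iterates are pushed away from the saddle point of a quadratic model, and used this in a randomized trust region method. For (1), O'Neill and Wright [11] and Xie and Wright [14] obtain second order guarantees by adding a separate eigenvalue computation.

Two negative results are close to ours. Nouiehed, Lee and Razaviyayn [10] showed that projected gradient descent can converge with positive probability to a saddle point on the boundary. In [9, Remark 6], one exceptional step length maps an open set exactly onto a saddle point.

We show that the algorithm of [6] can be attracted by a nondegenerate saddle point at which no bound is active, and that small perturbations do not remove the attraction. The cause is that the scaling jumps when a gradient component changes sign, even far from the boundary. The iterates can lock into a sign pattern of period four, and the resulting periodic preconditioner stabilizes the directions of negative curvature. The construction draws on two classical ideas: the zigzag of steepest descent [1] and stabilization by time dependent gains [2]. Here the algorithm has to generate the switching itself.

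The article is arranged as follows. Section 2 states the algorithm and its trust region version. Section 3 constructs the attracting saddle points. Section 4 proves that either of two changes to the method removes the attraction. Section 5 records the limits of the results.

## 2. Algorithm

Superscripts denote components, and $g=\nabla f$. For $x\in\operatorname{int}\Omega$ the Coleman–Li scaling is $\Phi(x)=\operatorname{diag}(\phi^i(x))$, where

$$\phi^i(x)=\begin{cases}x^i-l^i,& g^i\ge0,\ l^i>-\infty,\\ u^i-x^i,& g^i<0,\ u^i<+\infty,\\ 1,&\text{otherwise.}\end{cases}\tag{2}$$

In the notation of [6], $\Phi=D^{-2}$. Let $C(x)$ be diagonal, with $i$th entry $|g^i|/\phi^i$ in the first two cases of (2) and zero in the third. At an iterate $x_k$ put

$$B_k=\nabla^2f(x_k)+C(x_k),\qquad \operatorname{pred}_k(p)=-g_k^Tp-\tfrac12p^TB_kp,$$

and write $\|r\|_\Phi=(r^T\Phi r)^{1/2}$. Starting from $v_0=0$, $r_0=g_k$ and $d_0=-\Phi_kg_k$, the inner iteration is

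$$\begin{aligned}
\lambda_i&=\frac{\|r_i\|_{\Phi_k}^2}{d_i^TB_kd_i},& v_{i+1}&=v_i+\lambda_id_i,\\
r_{i+1}&=r_i+\lambda_iB_kd_i,\qquad& d_{i+1}&=-\Phi_kr_{i+1}+\frac{\|r_{i+1}\|_{\Phi_k}^2}{\|r_i\|_{\Phi_k}^2}\,d_i .
\end{aligned}\tag{3}$$

We work in exact arithmetic, where the Lanczos form used in [6] produces the same points $v_i$. The residual test and the decrease test are

$$\|r_i\|_{\Phi_k}\le\eta_k\|g_k\|_{\Phi_k},\tag{4}$$

$$f(x_k)-f(x_k+p)\ge\xi\operatorname{pred}_k(p).\tag{5}$$

The forcing terms $\eta_k\in[0,1)$ may be chosen by any rule.

**Algorithm 1 (nonmonotone line search).**

*Initialization step.* Choose $\beta\in(0,\frac12)$, $\omega,\xi\in(0,1)$, an integer $M\ge0$ and $x_0\in\operatorname{int}\Omega$.

*Main step.* For $k=0,1,\dots$:

1. If $g_k=0$, stop.
2. Run (3) up to the first $i$ for which (4) holds, or $d_i^TB_kd_i\le0$, or $p=v_{i+1}$ violates (5).
3. Put $p_k=d_0$ if $i=0$, and $p_k=v_i$ otherwise.
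4. Put $x_{k+1}=x_k+\alpha_kp_k$, where $\alpha_k$ is the first of $1,\omega,\omega^2,\dots$ for which this point is interior and
$$f(x_k+\alpha_kp_k)\le\max_{0\le j\le\min(k,M)}f(x_{k-j})+\beta\alpha_kg_k^Tp_k.$$

For $\eta_k=0$ this is the algorithm of [6], with exact Hessians and the scaling used in its experiments. Positive forcing terms give a truncated Newton method in the sense of [4]. We also consider the version based on Steihaug's step [13], which follows negative curvature when it finds it.

**Algorithm 2 (trust region).**

*Initialization step.* Choose $\omega,\xi\in(0,1)$, $\Delta_0>0$ and $x_0\in\operatorname{int}\Omega$.

*Main step.* For $k=0,1,\dots$:

1. If $g_k=0$, stop.
2. Run (3). If (4) holds, return $p_k=v_i$. Otherwise, if $d_i^TB_kd_i\le0$ or $\|\Phi_k^{-1/2}v_{i+1}\|\ge\Delta_k$, return $p_k=v_i+\tau d_i$ with $\tau>0$ and $\|\Phi_k^{-1/2}p_k\|=\Delta_k$.
3. Multiply $p_k$ by $\omega$ until $x_k+p_k$ is interior.
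4. If $p_k$ satisfies (5), put $x_{k+1}=x_k+p_k$ and choose $\Delta_{k+1}\ge\Delta_k$. Otherwise put $x_{k+1}=x_k$ and $\Delta_{k+1}=\omega\Delta_k$.

A sequence that stops is continued as a constant sequence.

### Properties of the inner iteration

**Lemma 1.** *For both algorithms, and for any positive diagonal scaling, $f(x_k)\le f(x_0)$ and*

$$x_{k+1}-x_k=-\Phi_k^{1/2}\chi(\hat B_k)\Phi_k^{1/2}g_k,\qquad \hat B_k=\Phi_k^{1/2}B_k\Phi_k^{1/2}.\tag{6}$$

*Here $\chi$ is a nonnegative combination of polynomials $\prod_j(1-\lambda/\theta_j)$, each having at most $n$ factors and all $\theta_j>0$.*

*Proof.* Suppose $d_0,\dots,d_{i-1}$ have positive curvature. Then $\Phi_k^{1/2}r_i=\prod_{j=1}^i(I-\hat B_k/\theta_j)\Phi_k^{1/2}g_k$, where the $\theta_j$ are the eigenvalues of the positive definite Lanczos matrix (see [12, Section 2.1]). By (3), every step is a nonnegative combination of such vectors $-\Phi_kr_i$. This gives (6).

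In Algorithm 1 we have $g_k^Tp_k<0$, because $g_k^Td_i=-\|r_i\|^2_{\Phi_k}$. In Algorithm 2 we have $\operatorname{pred}_k(p_k)>0$. The bound on $f(x_k)$ follows by induction. □

A *nondegenerate saddle point of index $q$* is a critical point whose Hessian is nonsingular and has $q\ge1$ negative eigenvalues. The *density* of a set at $\bar x$ is the limit, as $t\to0$, of the fraction that it occupies of the ball $\mathbb B(\bar x,t)$.

**Definition 1.** For a neighborhood $U$ of $\bar x$, the *local basin* $\mathcal W(U)$ is the set of starting points whose iterates stay in $U$ and converge to $\bar x$. We call $\bar x$ *attracting* if every $\mathcal W(U)$ contains an open set of positive lower density at $\bar x$.

## 3. Convergence to saddle points

Throughout this section the scaling is (2) and $x_*\in\operatorname{int}\Omega$ is fixed. Let $a_i=x_*^i-l^i$ and $b_i=u^i-x_*^i$, each replaced by $1$ if it is infinite. These are the limits of $\phi^i$ at $x_*$ for positive and for negative $g^i$.

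**Assumption 1.** The integer $q\ge1$ satisfies $n\ge2q+3$, and $a_i\ne b_i$ for at least $q+2$ indices.

For a bounded box, the second requirement holds at every $x_*$ off the $n$ middle hyperplanes. The differences $a_i-b_i$ may be arbitrarily small.

For a vector $h$ without zero components, let $\Psi=\Psi(h)$ be diagonal, with entry $a_i$ if $h^i>0$ and $b_i$ if $h^i<0$. For a symmetric matrix $H$ define

$$\Gamma(h)=h-\frac{h^T\Psi h}{h^T\Psi H\Psi h}\,H\Psi h\tag{7}$$

whenever the denominator is positive. This is the limiting form of the change in the gradient under the step $v_1$. The map is positively homogeneous, so it acts on rays, and

$$(\Psi h)^T\Gamma(h)=0.\tag{8}$$

**Definition 2.** A *stable cycle* of $H$ is a sequence $h_{k+1}=\Gamma(h_k)$, $0\le k\le3$, with two properties:

- $h_4=\gamma h_0$ for some $\gamma\in(0,1)$;
- the map induced by $\Gamma^4$ on rays has a derivative of spectral radius less than one at the ray of $h_0$.

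The cycle is *indefinite* if each plane $\Psi(h_k)\operatorname{span}\{h_k,h_{k+1}\}$ contains a vector $w$ with $w^THw<0$. It is *$\eta$-accurate* if $\|h_{k+1}\|_{\Psi(h_k)}<\eta\|h_k\|_{\Psi(h_k)}$ for each $k$.

The following lemma shows that such cycles govern the actual algorithms.

**Lemma 2.** *Let $H$ be nonsingular and have a stable cycle. Suppose that either*

*(i) the cycle is indefinite and Algorithm 1 is used, or*

*(ii) the cycle is $\eta$-accurate, $\eta_k\ge\eta$ for all $k$, and either algorithm is used.*

*Then there are a nonempty open cone $\mathcal K$ and constants $L,\delta>0$, independent of $f$, with the following property. Suppose an iterate $x_j$ (with $j=0$ for Algorithm 2) satisfies*

$$\|x_j-x_*\|<\delta,\quad\|g_j\|<\delta,\quad g_j\in\mathcal K,\quad \|\nabla^2f-H\|<\delta\ \text{ on }\ \overline{\mathbb B}(x_j,L\|g_j\|).\tag{9}$$

*Then the later iterates stay in this ball and converge R-linearly to a nondegenerate critical point with the same index as $H$.*

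*Proof.* In a suitable norm, the map induced by $\Gamma^4$ is a contraction near the ray of $h_0$. Hence there is an arbitrarily narrow open cone $\mathcal K\ni h_0$ with $\Gamma^4(\overline{\mathcal K}\setminus\{0\})\subset\mathcal K$.

Take it so narrow that the four steps from every nonzero $h\in\overline{\mathcal K}$ retain the signs, the positive denominators, and the indefiniteness or accuracy of the cycle. We may also assume $\|\Gamma^4(h)\|\le\gamma_1\|h\|$ with $\gamma_1<1$. Choose $L_1$ so that these four gradients, and the corresponding steps in $x$, have norm at most $L_1\|h\|$. Fix $\gamma_2\in(\gamma_1,1)$ and put $L=8L_1/(1-\gamma_2)$.

Consider an iterate in the ball of (9) with $\|g_k\|\le2L_1\delta$, whose gradient direction is close to one of the directions just described. Then $\Phi_k-\Psi(g_k)$ and $B_k-H$ are $O(\delta)$. By compactness of the set of directions, the following statements hold uniformly for small $\delta$.

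First, $d_0^TB_kd_0>0$ and $r_1=\Gamma(g_k)+O(\delta\|g_k\|)$. In case (ii), test (4) holds at $i=1$. In case (i), the plane $\operatorname{span}\{d_0,d_1\}=\Phi_k\operatorname{span}\{g_k,r_1\}$ contains a vector of negative $B_k$-curvature. Since $d_0$ and $d_1$ are conjugate, $d_1^TB_kd_1<0$. In either case the inner iteration does not go beyond $v_1$.

Second, $v_1=O(\|g_k\|)$, so this step is interior and lies inside any trust region of radius at least $\Delta_0$. The number $\operatorname{pred}_k(v_1)=-\frac12g_k^Tv_1$ is at least a positive constant times $\|g_k\|^2$. As long as the step stays in the ball of (9), Taylor's theorem gives

$$f(x_k)-f(x_k+v_1)=(1+O(\delta))\operatorname{pred}_k(v_1).$$

Since $\xi<1$ and $\beta<\frac12$, the full step $v_1$ is accepted, the radius is not reduced, and

$$g_{k+1}=\Gamma(g_k)+O(\delta\|g_k\|).$$

Consequently, for small $\delta$, four iterations from $g_k\in\mathcal K$ give $g_{k+4}\in\mathcal K$ and $\|g_{k+4}\|\le\gamma_2\|g_k\|$. Their total length is at most $8L_1\|g_k\|$. By the choice of $L$, induction keeps all steps in the ball, and the convergence follows. Taking $\delta<\|H^{-1}\|^{-1}$ fixes the inertia at the limit. □

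It remains to construct the cycles. Let $S$ be nonsingular and diagonal. Replace $h,H,a_i,b_i$ by $Sh,\,SHS,\,a_i/S_{ii}^2,\,b_i/S_{ii}^2$, and interchange the last two when $S_{ii}<0$. This conjugates $\Gamma$ by $S$. It preserves the inertia and all the properties in Definition 2.

Thus, in constructing a cycle, **we may choose the $a_i>0$ freely and put $b_i=\kappa_ia_i$**, where

$$\kappa_i=\min\{a_i/b_i,\ b_i/a_i\}\in(0,1]$$

is computed from the original data.

We first show how one switching variable stabilizes one direction of negative curvature. Put

$$w_+=\tfrac1{\sqrt2}(1,-1)^T,\quad w_-=\tfrac1{\sqrt2}(1,1)^T,\quad G_\nu=w_+w_+^T-\nu w_-w_-^T,\quad E_s=\operatorname{diag}(s,1).$$

**Lemma 3.** *Let $0<\kappa<1$. For every sufficiently large $T$ there is $\nu>0$ such that, with $G=G_\nu$ and $E=E_\kappa$:*

*(1) the matrix $(I-TGE)(I-GE)(I-TGE)(I-G)$ is nilpotent;*

*(2) for every $\rho\in(0,1]$, the function $F(s)=\det\big[(I-TGE)(I-GE_s)+\rho^2I\big]$ satisfies $F(\kappa)<0<F(1)$.*

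*Proof.* (1) Put $\sigma=(1+\kappa)/2$. Then $w_\pm^TEw_\pm=\sigma$ and $w_+^TEw_-=-(1-\sigma)$. Since $I-G=(1+\nu)w_-w_-^T$, the product has rank at most one. It is nilpotent if

$$\tau(\nu,T):=w_-^T(I-TGE)^2(I-GE)w_-=0.$$

This is a quadratic polynomial in $T$. Using $w_-^TG=-\nu w_-^T$, its leading coefficient is

$$-\nu\,w_-^T(EGE-EGEGE)w_-=-\nu\big[(1-\sigma)^3+O(\nu)\big].$$

Fix a small $\nu_0>0$ for which this is negative. For all large $T$ we have $\tau(\nu_0,T)<0$, whereas $\tau(0,T)=1$. Hence $\tau(\cdot,T)$ has a zero in $(0,\nu_0)$.

(2) The matrix $(I-TGE)(I-G)$ has rank one and trace $(1+\nu)(1+T\nu\sigma)>0$. Thus $F(1)>0$.

The matrix $GE$ has eigenvalues $\lambda>0$ and $-\mu<0$, with $\lambda=\max_{z\ne0}z^TGz/z^TE^{-1}z$. Taking $z=w_+$ gives $\lambda\ge\kappa$, and $G\preceq w_+w_+^T$ gives $\lambda\le\sigma$. Therefore

$$F(\kappa)=\big[\rho^2-(T\lambda-1)(1-\lambda)\big]\big[\rho^2+(1+T\mu)(1+\mu)\big]<0$$

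as soon as $(T\kappa-1)(1-\sigma)>1$. □

The next lemma shows that an input of period two can produce the required signs of period four. Indices $k$ are now taken modulo four. We put $t_k=1$ for even $k$ and $t_k=T$ for odd $k$, and $e_\ell$ denotes a coordinate vector.

**Lemma 4.** *Consider $m\ge2q+1$ coordinates, at least $q+1$ of which have $\kappa_i<1$. There is $T\ge1$ such that, for each $\rho\in(0,1]$, one can choose the $a_i$, a coordinate $\ell$ with $\kappa_\ell<1$, a nonsingular symmetric $m\times m$ matrix $G$ of index $q$, and vectors $\bar y_0,\dots,\bar y_3$ with the following properties.*

*For all large $N$, the vectors $y_k=\bar y_k+(-1)^kNe_\ell$ have no zero components, the matrices $P_k=\Psi(y_k)$ are independent of $N$, and:*

*(1) there are vectors $c_k$ with $c_{k+2}=c_k$ such that*
$$\rho y_{k+1}=(I-t_kGP_k)y_k-c_k;\tag{10}$$

*(2) the product $(I-t_3GP_3)\cdots(I-t_0GP_0)$ has spectral radius less than $\rho^4$;*

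*(3) if $\rho=1$, then $G_{\ell\ell}<0$.*

*Proof.* Select $\ell$ and $q$ disjoint pairs of other coordinates, such that the first member of each pair has $\kappa_i<1$. Take $T$ so large that Lemma 3 applies to all the pairs. The matrix $G$ will be block diagonal. If $\rho=1$, we join $\ell$ to one pair to form a triple. All other coordinates form single blocks.

Define $c_k$ by (10). Then $c_{k+2}=c_k$ is equivalent to

$$\begin{aligned}
y_0-y_2-G(P_0y_0-P_2y_2)&=\rho(y_1-y_3),\\
y_1-y_3-TG(P_1y_1-P_3y_3)&=-\rho(y_0-y_2).
\end{aligned}\tag{11}$$

We treat the blocks separately.

*A single coordinate.* Take $G=a_i=1$. Put $y_k=(-1)^kN$ if the coordinate is $\ell$, and $y_k=1$ otherwise. Then (11) is trivial, and the product in (2) is zero.

*A pair.* Let $\kappa<1$ be the ratio of its first coordinate. Take both $a_i=1$, and take $G$ from Lemma 3. Prescribe the signs $(+,+)$ for $y_0$ and $(-,+)$ for $y_1,y_2,y_3$. Then $P_0=I$ and $P_1=P_2=P_3=E_\kappa$, so the product in (2) is nilpotent.

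Let $P(s)$ be $P_2$ with its first entry replaced by $s$. By Lemma 3(2), there are $s\in(\kappa,1)$ and $z\ne0$ with

$$(I-TGP_1)(I-GP(s))z=-\rho^2z.\tag{12}$$

If $z^1=0$, then (12) would also hold for $s=\kappa$, where the determinant is nonzero. So we may assume $z^1=1$. Put

$$y_0^1=\frac{s-\kappa}{1-\kappa}\in(0,1),\qquad y_2=y_0-z,\qquad y_3=y_1-\rho^{-1}(I-GP(s))z.$$

Give the remaining components of $y_0$ and $y_1$ their prescribed signs, with moduli so large that $y_2$ and $y_3$ also have their prescribed signs. Then $P_0y_0-P_2y_2=P(s)z$, and (11) follows from (12).

*The triple.* Here $\rho=1$. With $G_\nu$ from Lemma 3, take

$$G=\begin{pmatrix}G_\nu&\sqrt{2\nu}\,w_-\\ \sqrt{2\nu}\,w_-^T&-1\end{pmatrix}.$$

The Schur complement of $G_\nu$ is $1$. Hence $G$ is nonsingular of index one, $(G^{-1})_{\ell\ell}=1$, and (3) holds. Take $a_\ell=\zeta$, and prescribe the signs $+,-,+,-$ for this coordinate. The matrices $P_k$ are those of the pair, with a third entry $\zeta$ for even $k$ and $\kappa_\ell\zeta$ for odd $k$.

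At $\zeta=0$ the factors $I-t_kGP_k$ are block triangular, and their product has eigenvalues $0,0,1$. Every factor fixes $e_\ell$ on the right and $e_\ell^TG^{-1}$ on the left. First order perturbation of the simple eigenvalue therefore gives

$$1-2(1+T\kappa_\ell)\zeta+O(\zeta^2).$$

Thus (2) holds for small $\zeta>0$. The determinant associated with (12) tends to $2F(s)$ as $\zeta\to0$, so it still has opposite nonzero signs at $\kappa$ and $1$. Fix such a $\zeta$, and construct the $y_k$ as for a pair, with $y_0^\ell=N$ and $y_1^\ell=-N$. □

Two more variables, which zigzag, now supply both the step lengths $t_k$ and the inputs $c_k$.

**Lemma 5.** *Under Assumption 1, some nonsingular $H$ of index $q$ has an indefinite stable cycle. Also, for each $\eta\in(0,1)$, some nonsingular $H$ of index $q$ has an $\eta$-accurate stable cycle.*

*Proof.* Number the coordinates so that $\kappa_2<1$ and Lemma 4 applies to coordinates $3,\dots,n$. Apply that lemma with $\rho=\rho_0$, where $\rho_0=1$ for the first assertion and $0<\rho_0<\eta/\sqrt T$ for the second. Put $a_1=1$, $a_2=1/T$ and $Z=(c_0,c_1)$. For $\varepsilon>0$ and $\rho$ near $\rho_0$ define

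$$V=\begin{pmatrix}1&-\rho\\-\rho&1\end{pmatrix},\qquad
H=\begin{pmatrix}V+\varepsilon^2Z^TG^{-1}Z&\varepsilon Z^T\\ \varepsilon Z&G\end{pmatrix}.$$

For $w=(w',w'')\in\mathbb R^2\times\mathbb R^{n-2}$ we have

$$w^THw=w'^TVw'+(w''+\varepsilon G^{-1}Zw')^TG(w''+\varepsilon G^{-1}Zw').\tag{13}$$

So $H$ is nonsingular of index $q$ when $0<\rho<1$. The number $N$ will be fixed before $\varepsilon$.

*Step 1: the map on rays.* Represent rays by

$$h=(1,\varepsilon^2\theta,\varepsilon y),\ \theta<0\quad(k\text{ even}),\qquad
h=(\varepsilon^2\theta,1,\varepsilon y),\ \theta>0\quad(k\text{ odd}),\tag{14}$$

with $y$ near $y_k$. Then $\Psi h$ equals $(1,\varepsilon^2b_2\theta,\varepsilon P_ky)$ or $(\varepsilon^2\theta,a_2,\varepsilon P_ky)$, respectively. The quotient in (7) is $t_k+O(\varepsilon^2)$.

Substitution shows that $\Gamma(h)$ is $\rho+O(\varepsilon^2)$ times a vector of the other form in (14), apart from the sign of $\theta$, which is checked in Step 2. Its coordinates are

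$$y_+=\rho^{-1}\big[(I-t_kGP_k)y-c_k\big]+O(\varepsilon^2),\tag{15}$$

$$\theta_+=\begin{cases}-(b_2\theta+y^TP_ky_+),&k\text{ even},\\ -T(\theta+y^TP_ky_+),&k\text{ odd}.\end{cases}\tag{16}$$

Equation (16) is exactly (8). These maps are rational in $(\theta,y,\varepsilon^2,\rho)$ and extend smoothly to $\varepsilon=0$.

*Step 2: an attracting periodic ray.* At $(\varepsilon,\rho)=(0,\rho_0)$, the vectors $y_k$ solve (15). Put $\pi_k=y_k^TP_ky_{k+1}$. Then $\pi_k=-a_\ell N^2+O(N)$ for even $k$, and $\pi_k=-b_\ell N^2+O(N)$ for odd $k$. For even $k$, (16) gives

$$\theta_{k+2}=\kappa_2\theta_k+T(\pi_k-\pi_{k+1}).$$

For large $N$, the unique solution of period four satisfies, for even $k$,

$$\theta_k=-\frac{T(a_\ell-b_\ell)}{1-\kappa_2}N^2+O(N)<0,\qquad \theta_{k+1}=-b_2\theta_k-\pi_k>0.$$

These are the signs required in (14).

The derivative of the four step map is block triangular. Its diagonal blocks are $\kappa_2^2$ and $\rho_0^{-4}$ times the product in Lemma 4(2), so its spectral radius is less than one. By the implicit function theorem, the periodic orbit persists for $(\varepsilon,\rho)$ near $(0,\rho_0)$, with the same signs and with spectral radius less than one. For $\varepsilon>0$ it gives vectors $h_k$ with $h_4=\gamma h_0$ and $\gamma>0$.

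To see that $\gamma<1$ when $\rho<1$, put $\bar w=(1,1,-\varepsilon G^{-1}(c_0+c_1))$. Then $H\bar w=(1-\rho)(1,1,0)$. For small $\varepsilon$ we have $\bar w^Th_k>0$, and the first two components of $\Psi(h_k)h_k$ have a positive sum. By (7), $\bar w^Th_{k+1}<\bar w^Th_k$. Hence $\gamma<1$, and the cycle is stable.

*Step 3: accuracy.* For the second assertion take $\rho=\rho_0$. As $\varepsilon\to0$, the quotient $\|h_{k+1}\|_{\Psi(h_k)}/\|h_k\|_{\Psi(h_k)}$ tends to $\rho_0\sqrt{\kappa_2/T}$ for even $k$, and to $\rho_0\sqrt T$ for odd $k$. Both limits are less than $\eta$.

*Step 4: indefiniteness.* For the first assertion take $\rho=1-\varepsilon^3$. Let $\tilde h_k$ be the representative (14) of $h_k$. Choose $\mu$ so that $w=\Psi(h_k)(\tilde h_{k+1}+\mu\tilde h_k)$ has equal first two components. As $\varepsilon\to0$, the pair $(\mu,w^1)$ tends to $(b_2,b_2)$ for even $k$, and to $(T,1)$ for odd $k$.

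Adding two consecutive equations (10), with $\rho_0=1$, gives

$$G^{-1}(c_0+c_1)=G^{-1}(y_k-y_{k+2})-t_kP_ky_k-t_{k+1}P_{k+1}y_{k+1}.$$

It follows that $\varepsilon^{-1}w''+G^{-1}Zw'$ tends to

$$z_k=\begin{cases}(P_k-\kappa_2P_{k+1})y_{k+1}+b_2G^{-1}(y_k-y_{k+2}),&k\text{ even},\\ (P_k-P_{k+1})y_{k+1}+G^{-1}(y_k-y_{k+2}),&k\text{ odd}.\end{cases}$$

Up to a vector independent of $N$, this equals $-(a_\ell-\kappa_2b_\ell)Ne_\ell$ in the first case and $-(a_\ell-b_\ell)Ne_\ell$ in the second. Both coefficients are nonzero, and $G_{\ell\ell}<0$. So we can fix $N$ so large that $z_k^TGz_k<0$ for all four $k$. Then (13) gives

$$w^THw=2\varepsilon^3(w^1)^2+\varepsilon^2\big(z_k^TGz_k+o(1)\big)<0$$

for small $\varepsilon$. □

We can now state the main results.

**Theorem 1.** *Let Assumption 1 hold. There is a nonsingular symmetric matrix $H$ of index $q$ with the following property. For all parameters of Algorithm 1 there is $\delta>0$ such that every critical point $\bar x$ of every $C^2$ function $f$ satisfying*

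$$\|\bar x-x_*\|<\delta,\qquad\|\nabla^2f(\bar x)-H\|<\delta\tag{17}$$

*is a nondegenerate saddle point of index $q$ and is attracting for Algorithm 1, whatever the forcing terms.*

*Proof.* Take the first matrix of Lemma 5, and take $\mathcal K$ and $\delta$ from Lemma 2(i). Every $x_0$ sufficiently close to $\bar x$ with $g(x_0)\in\mathcal K$ satisfies (9). Its iterates stay within $O(\|x_0-\bar x\|)$ of $\bar x$ and converge to a critical point. This point is $\bar x$, since $\bar x$ is isolated.

These starting points form an open set. It has positive lower density, because $g(\bar x+v)=\nabla^2f(\bar x)v+o(\|v\|)$ and $\mathcal K$ is an open cone. □

**Theorem 2.** *Let Assumption 1 hold and let $\eta\in(0,1)$. There is a nonsingular symmetric $H$ of index $q$ for which the conclusion of Theorem 1 holds for both Algorithms 1 and 2, provided $\eta_k\ge\eta$ for all $k$.*

*Proof.* Repeat the preceding proof with the second matrix of Lemma 5 and Lemma 2(ii). □

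**Remark.** The bounds may be arbitrarily remote. Let $\Omega$ be bounded, and let $f(x)=\frac12(x-x_*)^TH(x-x_*)$ with $H$ from Theorem 1. Dilate the box and the starting point about $x_*$ by a factor $R$. This multiplies $g$, $\Phi$ and $v_1$ by $R$ and leaves $C$ unchanged, so the runs constructed above are dilated too. Thus every point of a fixed open cone is led to the saddle point once $R$ is large enough.

If the bounds are deleted, then $\Phi=I$ and $C=0$. By Lemma 1, the component of $g_k$ in the negative eigenspace of $H$ then never decreases in norm. Only starting points in a proper affine subspace can converge to $x_*$.

The next theorem shows that random initialization gives no uniform protection.

**Theorem 3.** *Let $\Omega$ be bounded, let $n\ge5$, and use Algorithm 1 with $\eta_k=0$. For every Borel probability distribution of $x_0$ on $\operatorname{int}\Omega$ and every $\epsilon>0$, there is a polynomial $f$ for which the iterates converge to an interior nondegenerate saddle point with probability at least $1-\epsilon$. The same holds for all functions sufficiently close to $f$ in the $C^2$ norm on a large ball.*

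*Proof.* Choose $x_*$ satisfying Assumption 1 with $q=1$, and take $H,\mathcal K,L,\delta$ as in the proof of Theorem 1.

Consider first $f_0(x)=\frac12\|x-x_*\|^2$. The full step $-B^{-1}g$ acts on $e=x-x_*$ by

$$e^i\longmapsto\frac{e^i|e^i|}{\phi^i+|e^i|},\qquad\text{where }\ \phi^i\ge|e^i|+\min(a_i,b_i).\tag{18}$$

This map is continuous on $\Omega$, at least halves each component, and converges quadratically, uniformly in $x_0$.

Choose $h\in\mathcal K$ with $L\|h\|<\frac14$. Using a cutoff function and a large constant $A$, choose a smooth function $Q$ with $Q(y)\le\frac12\|y\|^2$ everywhere, with equality for $\|y\|\ge1$, and with

$$Q(y)=-A+h^Ty+\tfrac12y^THy\qquad(\|y\|\le\tfrac12).$$

Put $f_R(x)=R^2Q((x-x_*)/R)$. There is $\vartheta\in(0,1)$ such that, for all small $R$, condition (9) holds for $f_R$ at every point of $\overline{\mathbb B}(x_*,\vartheta R)$. For each such $R$, it also holds there for small $C^2$ perturbations of $f_R$.

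Call $x_0$ *bad for $R$* if one of its iterates under (18) satisfies $\vartheta R/2\le\|e\|\le2R$. Consider the radii $R=2^{-j}$ with $J\le j\le2J$. By quadratic convergence, only $O(\log J)$ iterates satisfy $\|e\|\ge\vartheta2^{-2J-1}$. Each of them makes $x_0$ bad for a bounded number of these radii. Averaging over $j$ gives a radius whose bad set has probability $O(\log J/J)$. Fix a large $J$ and such an $R$, so that this probability is less than $\epsilon$.

Now let $f$ be close to $f_R$ in $C^2$ on a large ball, and let $x$ be interior with $\|x-x_*\|\ge R$. The $\phi^i$ are bounded below, since $g^i$ and $e^i$ can differ in sign only when $|e^i|$ is small. The matrix $B$ is uniformly close to the matrix $I+C\succeq I$ belonging to $f_0$. Hence the inner iterates $v_i$, $i\ge1$, are uniformly bounded, and $\operatorname{pred}(v_i)\ge\operatorname{pred}(v_1)$ is bounded away from zero. Since $f_R\le f_0$ with equality at $x$,

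$$f(x)-f(x+v_i)\ge\operatorname{pred}(v_i)-o(1),$$

uniformly as $f\to f_R$. Thus (5) always holds, and the inner iteration reaches $-B^{-1}g$. This step is interior, is accepted with $\alpha=1$, and is uniformly close to the step (18).

If $x_0$ is not bad, its iterates under (18) stay outside $\overline{\mathbb B}(x_*,2R)$ until they enter $\mathbb B(x_*,\vartheta R/2)$. This takes a bounded number of steps. So the iterates for $f$ enter $\mathbb B(x_*,\vartheta R)$, and Lemma 2 applies. We have obtained a $C^2$ neighborhood of suitable objectives, and it contains a polynomial. □

## 4. Properties of the local basin

In this section $x_*$ is an interior nondegenerate saddle point of $f$, and $H=\nabla^2f(x_*)$. We first replace (2) by a general positive diagonal scaling, and show that the jump is responsible for Theorems 1 and 2. The scaling of Kanzow and Klug [7], for example, is continuous at interior critical points. The proof is a perturbed form of the outward motion of conjugate gradient iterates used in [5].

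**Theorem 4.** *Suppose that $\Phi(x)$ tends to a positive definite matrix and that the symmetric correction $C(x)$ tends to zero as $x\to x_*$. Then, for either algorithm and any forcing terms, some local basin $\mathcal W(U)$ has density zero at $x_*$.*

*Proof.* We use only Lemma 1, so after a linear change of variables we may assume $\Phi(x)\to I$. Let $\Pi$ be the orthogonal projector onto the negative eigenspace of $H$, and let $U$ be a small ball about $x_*$. For a sequence of iterates in $U$, put $t_k=\|g_k\|$ and $w_k=\|\Pi g_k\|$.

Consider one step. Let $\hat\Pi$ be the negative spectral projector of $\hat B_k$. Let $\varepsilon$ bound $\|\Phi_k^{1/2}-I\|$, $\|\hat B_k-H\|$, $\|\hat\Pi-\Pi\|$, and $\|\nabla^2f-H\|$ on the segment $[x_k,x_{k+1}]$. The moduli of the eigenvalues of $\hat B_k$ lie in a fixed interval $[\underline\lambda,\overline\lambda]$ with $\underline\lambda>0$. If $\lambda$ and $\lambda'<0$ are eigenvalues and $\theta>0$, then

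$$|1-\lambda/\theta|\le(\overline\lambda/\underline\lambda)(1-\lambda'/\theta).$$

Therefore $\chi(\lambda')\ge(\underline\lambda/\overline\lambda)^nX$, where $X=\|\chi(\hat B_k)\|$. From (6),

$$g_{k+1}=g_k-\hat B_k\chi(\hat B_k)g_k+O(\varepsilon Xt_k).$$

Take the inner product with $\Pi g_k$, and replace $\Pi$ by $\hat\Pi$ in the middle term. This gives constants $c,K>0$ such that

$$w_kw_{k+1}\ge w_k^2+cX\,(w_k^2-K\varepsilon t_k^2).\tag{19}$$

Moreover, $f(x)-f(x_*)=\frac12g^TH^{-1}g+o(\|g\|^2)$ and $f(x_k)\le f(x_0)$. Hence there is a constant $K_1$ with

$$t_k\le K_1(t_0+w_k).\tag{20}$$

Shrink $U$ so that $\varepsilon$ can be taken with $K\varepsilon\le(2K_1)^{-2}$ throughout $U$.

Fix $\sigma>0$ and suppose $w_0\ge\sigma t_0>0$. We claim that $w_k\ge w_0$ for all $k$, if $x_0$ is close enough to $x_*$. Assume $w_k\ge w_0$. There are three cases.

- If $t_{k+1}\ge2K_1t_0$, then (20) gives $w_{k+1}\ge t_0\ge w_0$.
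- If $t_k\ge2K_1t_0$, then (20) gives $w_k\ge t_k/(2K_1)$, and (19) gives $w_{k+1}\ge w_k$.
- Otherwise both iterates lie within $O(t_0)$ of $x_*$. We can then take $\varepsilon\to0$ as $x_0\to x_*$, uniformly in $k$. Since $w_k/t_k\ge\sigma/(2K_1)$, (19) again gives $w_{k+1}\ge w_k$.

The claim excludes convergence to $x_*$. As $\sigma$ was arbitrary, $\|\Pi H(x_0-x_*)\|=o(\|x_0-x_*\|)$ on $\mathcal W(U)$. This set is thus tangent to a proper subspace, and its density is zero. □

The second remedy keeps the Coleman–Li scaling. It also shows that the lower bound on the forcing terms in Theorem 2 cannot be dropped for Algorithm 2.

**Theorem 5.** *Use Algorithm 2 with the scaling (2). Suppose $\eta_k\le\bar\eta(\|g_k\|)$, where $\bar\eta(t)\to0$ as $t\to0$. Then the set of all starting points whose iterates converge to $x_*$ has density zero at $x_*$.*

*Proof.* Let $h=Hv$ range over an open orthant, so that $\Psi=\Psi(h)$ is constant. Let $\lambda_1,\dots,\lambda_p$ be the distinct eigenvalues of $\hat H=\Psi^{1/2}H\Psi^{1/2}$. Let $m_j$ be the squared norm of the projection of $\Psi^{1/2}h$ on the $j$th eigenspace. For $i\le p$, the Gram determinant of the form $\hat H$ on the first $i$ Krylov vectors is

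$$\sum_{|S|=i}\ \prod_{j\in S}m_j\lambda_j\prod_{j<j'\in S}(\lambda_j-\lambda_{j'})^2$$

by the Cauchy–Binet formula. This is a nonzero polynomial in $h$. Hence all these determinants are nonzero for $v$ in an open subset $\mathcal V$ of full measure in the unit sphere.

For $v\in\mathcal V$, the last Krylov space contains an eigenvector with a negative eigenvalue. So (3), applied to $(H,\Psi,h)$, takes steps of positive curvature with nonzero residuals until it reaches a direction $d$ with $d^THd<0$.

Now take $x_0=x_*+tv$ and let $t\downarrow0$. The inner vectors divided by $t$ converge to those just described, so (4) does not hold for small $t$. For each fixed radius, the step returned in Step 2 tends to a nonzero multiple of $d$.

By Taylor's theorem there is $J$ such that the step for the radius $\omega^J\Delta_0$ is interior and satisfies (5) for all small $t$. The first accepted step therefore comes from one of finitely many radii. Its length is bounded below, since $x_*$ is interior, and its direction tends to that of $d$. Thus its predicted decrease is bounded below by a positive constant.

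For small $t$, (5) then gives a function value below $f(x_*)$. The algorithm is monotone, so it cannot converge to $x_*$. This argument is uniform for $v$ in compact subsets of $\mathcal V$, which proves the theorem. □

## 5. Concluding remarks

For interior nondegenerate saddle points and $n\ge5$, the results can be summarized as follows.

| Scaling | Algorithm | Forcing terms | Attracting saddle points |
|---|---|---|---|
| Coleman–Li | line search | any, including zero | exist under Assumption 1 |
| Coleman–Li | trust region | bounded below | exist under Assumption 1 |
| Coleman–Li | trust region | vanishing with the gradient | none |
| continuous, with $C\to0$ | either | any | none |

Theorems 1 and 3 do not contradict the first order results of [6]. They show that the second order hypothesis in its rate theorem is not implied by a generic objective and a random starting point. In the runs of Theorems 1 and 2 every step is the scaled Cauchy step, so neither a Cauchy decrease safeguard nor a cap on the inner iterations changes them.

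We have not estimated the density of the basins, and the Hessians constructed for Theorem 1 are ill conditioned. Theorems 4 and 5 assert density zero, which is weaker than measure zero. The construction does not cover $n\le4$, or scalings that jump in only one or two coordinates.
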